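\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Minimal bit rates and Lie brackets for exponential stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth control-affine systems with bounded controls, a formula is proved for the minimal bit rate needed to steer a compact set of positive measure to an equilibrium with prescribed exponential rate $\alpha$. The linearization need not be stabilizable. Each of its eigenvalues $\lambda_i$ contributes the positive part of $\re\lambda_i+\nu_i$, where the weight $\nu_i\ge\alpha$ is determined by the Lie brackets that reach the corresponding mode. The assumptions are independence of the control vector fields at the equilibrium, strong accessibility, open-loop feasibility near the initial set at a slightly higher rate, and a spectral gap condition. The gap condition holds for all small and all large $\alpha$, and for every $\alpha$ if no uncontrollable eigenvalue has negative real part. An example shows that it cannot be omitted.
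\end{abstract}

\textbf{Keywords:} minimal bit rate, stabilization entropy, exponential stabilization, nilpotent approximation

\textbf{MSC 2020:} 93D15, 93B27, 94A17.

\section{Introduction}

This paper studies how much information a controller needs in order to achieve a given exponential rate of convergence when some modes can be influenced only through nonlinear terms. For linear systems with eigenvalues $\lambda_i$, the relevant number for the rate $\alpha$ is
\begin{equation}\label{linear}
\sum_{i}\max\{0,\re\lambda_i+\alpha\},
\end{equation}
cf.\ Nair and Evans \cite{NE} for the discrete time version and Colonius \cite{Col} for continuous time. For nonlinear systems with controllable linearization and no prescribed rate, Nair, Evans, Mareels and Moran \cite{NEMM} express the minimal data rate for local stabilization by the unstable eigenvalues. Kawan \cite{Kaw20} extends their lower bound to hyperbolic sets, and De Persis \cite{DeP} treats feedforward systems. For the related theory of invariance entropy see Kawan \cite{Kaw13} and Da Silva and Kawan \cite{DSK}. Colonius and Hamzi \cite{CH} define stabilization entropy with respect to a $\mathcal{KL}$-function and estimate it for nonlinear systems. They name the connection between their practical stabilization entropy and data rates as a topic for further work.

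Our question arises from two features of \cite{CH}. The controls counted there have to respect the $\mathcal{KL}$-bound only up to a finite time. Moreover, the nonlinear examples, which go back to Hamzi and Krener \cite{HK}, have an unstable mode that is not linearly controllable. The simplest instance of the system in \cite[Subsection 5.4]{CH} is
\[
\dot x_1=\lambda x_1-x_2^2,\qquad \dot x_2=u,\qquad\lambda>0 .
\]
If a trajectory satisfies $x(t)=O(e^{-\alpha t})$ for all $t\ge0$, then
\[
x_1(t)=\int_t^\infty e^{\lambda(t-s)}x_2(s)^2\,ds=O(e^{-2\alpha t}).
\]
Thus a controller that has to go on forever must position $x_1$ much more accurately than the bound asks for. What does this hidden accuracy cost in a general system?

The answer is given by Lie brackets. Consider $\dot x=f_0(x)+\sum_iu_if_i(x)$ with bounded controls. Give the drift $f_0$ the weight $0$, give each $f_i$ and each $[f_i,f_j]$, $i,j\ge1$, the weight $\alpha$, and let weights add under further brackets. This attaches a weight $\nu_i$ to every eigenvalue $\lambda_i$ of $Df_0(0)$. Theorem \ref{main} states that the minimal bit rate is
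\begin{equation}\label{formula}
\sum_{i}\max\{0,\re\lambda_i+\nu_i\}.
\end{equation}
It assumes that the $f_i(0)$ are independent, that the system is strongly accessible, that the initial set has positive measure and can be steered in open loop with some margin, and that no eigenvalue of weight $\nu_i>\alpha$ has real part in $[-\nu_i,-\alpha]$. Local controllability is not required. The theorem also covers a prescribed decay rate for the controls.

For the planar system above the bit rate is $\lambda+3\alpha$, whereas (\ref{linear}) gives $\lambda+2\alpha$. In general, for large $\alpha$ the coefficient of $\alpha$ in (\ref{formula}) is a homogeneous dimension of the kind known from sub-Riemannian geometry, cf.\ Jean \cite{Jean}. The stabilization entropy grows at most with the dimension of the state space. We are not aware of an earlier formula for a minimal bit rate in which bracket weights occur.

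Several of the tools are classical. We use graded approximations as in Bianchini and Stefani \cite{BS} and Hermes \cite{Her}, a transformation due to Goh \cite{Goh}, and oscillating inputs as in Kurzweil and Jarn\'{\i}k \cite{KJ}. Replacing an equilibrium by a trajectory with controllable linearization is the idea of Coron's return method \cite{Cor}, see also Sontag \cite{Son92}. Coding along a periodic orbit and lower bounds by volume growth follow \cite{NEMM,Kaw13}. The main new steps are to show that every exponentially convergent trajectory obeys the weighted bounds, and that every initial state can be led into a coding scheme for the rescaled system at finite cost.

Section \ref{S2} defines the bit rate and the weights and states the formula. Section \ref{S3} analyzes exponentially decaying trajectories. Section \ref{S4} proves the upper and the lower bound, and Section \ref{S5} compares the result with stabilization entropy. Section \ref{S6} treats three examples, and Section \ref{S7} lists open questions. Two lemmas are proved in an appendix.

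\textbf{Notation.} Vector fields also act as derivations, $[X,Y]=DY\,X-DX\,Y$, and $e^{X}$ is the time-one map of $X$. The pull-back by a diffeomorphism is $\Psi^*X=(D\Psi)^{-1}X\circ\Psi$. We write $\mathbf B(a,\rho)$ for a closed ball and $\#S$ for the number of elements of $S$. Logarithms are natural, so rates have to be divided by $\log2$ to obtain bits.

\section{Bit rates and weights}\label{S2}

Throughout, the control system in $\R^d$ is
\begin{equation}\label{sys}
\dot x(t)=f_0(x(t))+\sum_{i=1}^mu_i(t)f_i(x(t)),\qquad u(t)\in U .
\end{equation}
The vector fields are $C^\infty$, $f_0(0)=0$, and $A:=Df_0(0)$. The set $U\subset\R^m$ is compact with $0\in\operatorname{int}U$. The measurable controls with values in $U$ form the set $\mathcal U$, and $\varphi(t,x_0,u)$ denotes the solutions. Only trajectories in a fixed bounded set will matter, so in the proofs we may assume that the vector fields have compact support.

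Let $\Gamma\subset\R^d$ be compact. We consider $\mathcal{KL}$-functions
\[
\zeta(r,s)=\gamma(r)e^{-\alpha s},
\]
where $\alpha>0$ and $\gamma$ is continuous and strictly increasing with $\gamma(0)=0$. The exponential $\mathcal{KL}$-functions of \cite{CH} are those with $\gamma(r)=Mr$. As in \cite{CH}, for $\varepsilon>0$ the goal is
\begin{equation}\label{goal}
\|\varphi(t,x_0,u)\|\le\zeta(\|x_0\|+\varepsilon,t).
\end{equation}

\begin{definition}
Let $0\le\beta\le\alpha$. A set $\mathcal R\subset\mathcal U$ is \emph{stabilizing} if

(i) for every $x_0\in\Gamma$ some $u\in\mathcal R$ satisfies (\ref{goal}) for all $t\ge0$, and

(ii) there is $C$ with $\|u(t)\|\le Ce^{-\beta t}$ for all $u\in\mathcal R$ and almost all $t\geq0$.

\noindent With $\mathcal R_\tau:=\{u|_{[0,\tau]}:u\in\mathcal R\}$, the \emph{minimal bit rate} is
\[
b_\beta(\varepsilon,\zeta,\Gamma):=\inf_{\mathcal R\text{ stabilizing}}\ \limsup_{\tau\to\infty}\frac1\tau\log\#\mathcal R_\tau .
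\]
\end{definition}

For $\beta=0$ condition (ii) is void, and only the state has to converge, as in \cite{CH}.

\begin{remark}
Counting restrictions of controls follows \cite[Section 5]{Col}. A causal controller that can have received at most $S$ different strings of symbols by time $\tau$ produces at most $S$ controls on $[0,\tau]$. Hence $b_\beta$ is a lower bound for the data rate of every coder and controller achieving (i) and (ii). Conversely, our upper bound is proved by constructing such a coder and controller.
\end{remark}

Next we define the weights. Put $f_{ij}:=[f_i,f_j]$ for $1\le i<j\le m$ and
\[
w(f_0):=0,\qquad w(f_i):=\alpha,\qquad w(f_{ij}):=\alpha+\beta .
\]
A \emph{bracket} is one of these letters or a formal iterated Lie bracket of them. Its weight $w$ is the sum of the weights of its letters. For $s\ge0$ let $\mathcal L_s$ be the real span of the vector fields given by brackets of weight at most $s$, and let
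\[
V_s:=\{X(0):X\in\mathcal L_s\}.
\]
Then $V_0=\{0\}$ and $[\mathcal L_r,\mathcal L_s]\subset\mathcal L_{r+s}$. Since $[f_0,X](0)=-AX(0)$, every $V_s$ is $A$-invariant.

The \emph{strong accessibility rank condition} holds at a point if the brackets of positive weight span $\R^d$ there. Suppose that it holds at $0$. Then $V_s$ increases to $\R^d$ in finitely many jumps. At a jump $s$, let $A_s$ be the map induced by $A$ on $V_s/\bigcup_{r<s}V_r$, and give its eigenvalues the weight $s$. Counting with algebraic multiplicity, we obtain pairs
\[
(\lambda_1,\nu_1),\dots,(\lambda_d,\nu_d),\qquad\alpha\le\nu_1\le\dots\le\nu_d,
\]
where the $\lambda_i$ are the eigenvalues of $A$. Define
\[
H(\alpha,\beta):=\sum_{i=1}^d\max\{0,\re\lambda_i+\nu_i\}.
\]
We use the following assumptions.

\begin{itemize}
\item[(A1)] The vectors $f_1(0),\dots,f_m(0)$ are linearly independent.
\item[(A2)] The strong accessibility rank condition holds on $\Gamma\cup\{0\}$.
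\item[(A3)] There is $\alpha_1>\alpha$ such that every $x_0$ in a neighborhood of $\Gamma$ admits $u\in\mathcal U$ with $\|\varphi(t,x_0,u)\|\le\gamma(\|x_0\|)e^{-\alpha_1t}$ for all $t\ge0$.
\item[(A4)] There is no $i$ with $\nu_i>\alpha$ and $-\nu_i\le\re\lambda_i\le-\alpha$.
\end{itemize}

\begin{theorem}\label{main}
Consider system (\ref{sys}), a compact set $\Gamma$ of positive Lebesgue measure, $\zeta(r,s)=\gamma(r)e^{-\alpha s}$ and $0\le\beta\le\alpha$. If (A1)--(A4) hold, then for every $\varepsilon>0$
\[
b_\beta(\varepsilon,\zeta,\Gamma)=\sum_{i=1}^d\max\{0,\re\lambda_i+\nu_i\}.
\]
\end{theorem}

This follows from Theorems \ref{upper} and \ref{lower} below.

\begin{remark}\label{remA4}
The space $V_\alpha$ contains the controllable subspace of the linearization. Hence eigenvalues of weight greater than $\alpha$ are uncontrollable, and (A4) holds for every $\alpha$ if no uncontrollable eigenvalue has negative real part. For any system it holds if $\alpha>-\min_i\re\lambda_i$. It also holds for all small $\alpha$, because $\nu_d/\alpha$ is bounded independently of $\alpha$ and $\beta$.
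\end{remark}

In the proofs we use a strict form of (A4). Call $(\alpha,\beta)$ \emph{separated} if
\begin{equation}\label{sep}
\re\lambda_i>-\alpha\quad\text{or}\quad\re\lambda_i<-\nu_i\qquad\text{for every }i .
\end{equation}
In this case none of the maps $A_s+sI$ has an eigenvalue on the imaginary axis.

\begin{lemma}\label{perturb}
Assume the rank condition at $0$ and (A4). Then $(c\alpha,c\beta)$ is separated for $c<1$ close to $1$, and $(\alpha+\kappa,\beta+\kappa)$ is separated for small $\kappa>0$. The corresponding values of $H$ tend to $H(\alpha,\beta)$ for $c\to1$ and $\kappa\to0$.
\end{lemma}

\begin{proof}
Let $E_\rho$ be the spectral subspace of $A$ for the eigenvalues with real part $\rho$. The number of $i$ with $\re\lambda_i=\rho$ and $\nu_i\le s$ is $\dim(V_s\cap E_\rho)$. The first change of parameters replaces $\nu_i$ by $c\nu_i$. The second multiplies the weight of each bracket by a factor in $[1,1+2\kappa/\alpha]$. By the dimension formula it does the same to the ordered weights belonging to each $\rho$. This proves convergence of $H$.

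The strict inequalities in (\ref{sep}) persist under both changes. By (A4), the only other possibility is $\re\lambda_i=-\alpha=-\nu_i$. Then $\re\lambda_i<-c\nu_i$ and $\re\lambda_i>-(\alpha+\kappa)$.
\end{proof}

\section{Exponentially decaying trajectories}\label{S3}

In this section we show that a mode of weight $\nu_i$ is forced to decay with rate $\nu_i$. We assume (A1) and the rank condition at $0$.

Choose brackets $Y_i$ of weight $\nu_i$ such that for every $s$ the $Y_i(0)$ with $\nu_i\le s$ form a basis of $V_s$. Near the origin we use the coordinates
\begin{equation}\label{chart}
(x_1,\dots,x_d)\mapsto e^{x_dY_d}\circ\dots\circ e^{x_1Y_1}(0).
\end{equation}
This changes distances and volumes by bounded factors. Now $Y_i(0)$ is the $i$th unit vector $e_i$, and $A$ is block triangular with diagonal blocks $A_s$. The monomial $x^a$ is given the weight $|a|_\nu:=\sum_ja_j\nu_j$. The following lemma is a version for real weights of a standard fact, cf.\ \cite{BS,Her}. Its proof is in the appendix.

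\begin{lemma}\label{coord}
For every bracket $X$, including $f_0$, the Taylor series at $0$ of the component $X_i$ contains only monomials of weight at least $\nu_i-w(X)$.
\end{lemma}

Let $N:=\operatorname{diag}(\nu_1,\dots,\nu_d)$. By Lemma \ref{coord} and Taylor's formula,
\begin{equation}\label{limit}
X^t(\xi):=e^{-w(X)t}e^{tN}X(e^{-tN}\xi)\longrightarrow\hat X(\xi)\qquad\text{for }t\to\infty,
\end{equation}
uniformly on compact sets together with all derivatives. Here $\hat X_i$ consists of the terms of $X_i$ of weight exactly $\nu_i-w(X)$. Consequently
\begin{equation}\label{hat}
\widehat{[X,Y]}=[\hat X,\hat Y],\qquad[N\xi,\hat X]=-w(X)\hat X .
\end{equation}
The limit fields are \emph{triangular} in the following sense. Let $\xi_{(s)}$ be the block of coordinates of weight $s$. If $w(X)>0$, then $\hat X_{(s)}$ is a polynomial in the coordinates of weight less than $s$. The corresponding block of $\hat f_0$ is $A_s\xi_{(s)}$ plus such a polynomial. Equations built from these fields can be solved block by block. Their solutions exist for all times and are polynomials in the initial value.

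For $\beta<\alpha$ the control may be much larger than the state, so we work with its primitive. For $q\in\R^m$ put $g_q:=\sum_iq_if_i$ and $\Psi_q:=e^{g_q}$.

\begin{lemma}\label{goh}
Let $q(\cdot)$ be Lipschitz and $u=u^0+\dot q$. Then $x(t)=\Psi_{q(t)}(y(t))$ solves (\ref{sys}) if and only if
\begin{equation}\label{goheq}
\dot y=\Psi_q^*(f_0+g_{u^0})(y)+\sum_{i<j}(q_i\dot q_j-q_j\dot q_i)\int_0^1s\,\Psi_{sq}^*f_{ij}(y)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Variation of constants gives
\[
\dot x=D\Psi_q(y)\Big(\dot y+\int_0^1\Psi_{sq}^*g_{\dot q}(y)\,ds\Big).
\]
Since $\frac{d}{ds}\Psi_{sq}^*X=\Psi_{sq}^*[g_q,X]$, integration by parts yields
\[
\Psi_q^*g_{\dot q}-\int_0^1\Psi_{sq}^*g_{\dot q}\,ds=\int_0^1s\,\Psi_{sq}^*[g_q,g_{\dot q}]\,ds .
\]
Finally, $[g_q,g_{\dot q}]=\sum_{i<j}(q_i\dot q_j-q_j\dot q_i)f_{ij}$.
\end{proof}

A pair $(x,u)$ of a trajectory and its control on $[t_*,\infty)$ is called \emph{$(\alpha,\beta)$-decaying} if $\|x(t)\|\le Ce^{-\alpha t}$ and $\|u(t)\|\le Ce^{-\beta t}$ for some $C$. In the next two results, the constants in $O(\cdot)$ and the times from which these bounds hold depend on the pair only through $C$ and $t_*$.

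\begin{lemma}\label{timeone}
Let $(x,u)$ be $(\alpha,\beta)$-decaying. Then the improper integral $q(t):=-\int_t^\infty u(r)\,dr$ exists and is $O(e^{-\alpha t})$. For every $\delta>0$ there are an open ball $B$ around $0$ and $k_0$ such that the maps $F_k:=\varphi(1,\cdot,u(k+\cdot))$ satisfy
\[
\|DF_k-e^A\|\le\delta\quad\text{on }B\text{ for all }k\ge k_0 .
\]
\end{lemma}

\begin{proof}
By (A1) the matrix with columns $f_i(0)$ has a left inverse $P$, and $P\dot x=u+O(\|x\|)$. Integration gives the first assertion. Now use Lemma \ref{goh} with $u^0=0$. Since $q(t)\to0$ and $\dot q$ is bounded, the right hand side of (\ref{goheq}) tends to $f_0$ and $\Psi_{q(t)}$ tends to the identity, both in $C^1$. Hence $F_k\to e^{f_0}$ in $C^1$ near $0$. The derivative of $e^{f_0}$ at $0$ is $e^A$.
\end{proof}

\begin{proposition}\label{decay}
Assume (A1) and the rank condition at $0$, and let $(\alpha,\beta)$ be separated.

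(i) Every $(\alpha,\beta)$-decaying pair satisfies $e^{tN}x(t)=O(1)$.

(ii) If the controls of two such pairs $(x,u)$ and $(x',u')$ agree for large $t$, then $e^{tN}(x(t)-x'(t))\to0$.
\end{proposition}

\begin{proof}
(i) Take $q$ from Lemma \ref{timeone} and put $y:=\Psi_q^{-1}(x)=O(e^{-\alpha t})$. Choose an integer $L$ with $L\alpha\ge\nu_d$. In (\ref{goheq}) with $u^0=0$ insert the expansion
\[
\Psi_q^*X=\sum_{k=0}^L\frac1{k!}\operatorname{ad}_{g_q}^kX+O(\|q\|^{L+1}).
\]
Since $q=O(e^{-\alpha t})$ and $q_i\dot q_j=O(e^{-(\alpha+\beta)t})$, this gives
\begin{equation}\label{expand}
\dot y=f_0(y)+\sum_Xc_X(t)X(y)+O(e^{-(\nu_d+\alpha)t}),\qquad c_X(t)=O(e^{-w(X)t}).
\end{equation}
The sum is over finitely many brackets of positive weight, and $c_X(t)$ is determined by $q(t)$ and $u(t)$.

Let $s$ be one of the weights $\nu_i$, and suppose by induction that $y_j=O(e^{-\nu_jt})$ whenever $\nu_j<s$. We claim that $z:=(y_i)_{\nu_i\ge s}$ is $O(e^{-st})$.

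Let $y^0$ be obtained from $y$ by replacing $z$ by $0$. Then $e^{tN}y^0$ is bounded. By (\ref{limit}), $X_i(y^0)=O(e^{(w(X)-s)t})$ for $\nu_i\ge s$ and each bracket $X$, including $f_0$. Furthermore,
\begin{align*}
f_0(y)-f_0(y^0)&=A(y-y^0)+O(e^{-\alpha t}\|z\|),\\
c_X(t)\big(X(y)-X(y^0)\big)&=O(e^{-\alpha t}\|z\|).
\end{align*}
Therefore
\[
\dot z=A'z+r(t),\qquad r(t)=O(e^{-\alpha t}\|z\|+e^{-st}),
\]
where the submatrix $A'$ of $A$ has the eigenvalues $\lambda_i$ with $\nu_i\ge s$. By (\ref{sep}), each of them has real part less than $-s$ or greater than $-\alpha$. Split $z=z^-+z^+$ and $r=r^-+r^+$ accordingly.

Suppose that $z=O(e^{-\sigma t})$ with $\alpha\le\sigma<s$. Then $r=O(e^{-\sigma't})$ for $\sigma':=\min\{s,\sigma+\alpha\}$. Variation of constants gives $z^-=O(e^{-\sigma't})$. Since $e^{-tA'}z^+(t)\to0$, we also have
\[
z^+(t)=-\int_t^\infty e^{(t-t')A'}r^+(t')\,dt'=O(e^{-\sigma't}).
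\]
Starting from $\sigma=\alpha$, finitely many such steps prove the claim. Thus $\eta:=e^{tN}y$ is bounded.

The point $e^{tN}x(t)$ is the image of $\eta(t)$ under the time-one map of $\sum_ie^{\alpha t}q_i(t)f_i^t$. The coefficients are bounded, $f_i^t\to\hat f_i$, and linear combinations of the $\hat f_i$ are complete. Hence for large $t$ these maps are uniformly bounded and uniformly Lipschitz on bounded sets. This proves (i).

(ii) For large $t$ both pairs have the same $q$ and $c_X$. By (\ref{limit}) and (\ref{expand}), the bounded functions $\eta$ and $\eta'$ both satisfy
\[
\dot\eta=N\eta+\hat f_0(\eta)+\sum_Xe^{w(X)t}c_X(t)\hat X(\eta)+o(1),
\]
with the same bounded coefficients. Let $\Delta:=\eta-\eta'$, and suppose that its blocks of weight less than $s$ tend to $0$. By triangularity,
\[
\dot\Delta_{(s)}=(A_s+sI)\Delta_{(s)}+o(1).
\]
The matrix has no imaginary eigenvalues and $\Delta_{(s)}$ is bounded, so $\Delta_{(s)}\to0$. By induction $\Delta\to0$, and the Lipschitz property at the end of (i) gives the assertion.
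\end{proof}

\section{Bounds for the minimal bit rate}\label{S4}

We begin with the upper bound. In the variable $\xi=e^{tN}x$, exponential convergence becomes an invariance problem. We first solve this problem for the \emph{limit system}
\begin{equation}\label{limsys}
\dot\xi=N\xi+\hat f_0(\xi)+\sum_iv_i\hat f_i(\xi)+\sum_{i<j}v_{ij}\hat f_{ij}(\xi),
\end{equation}
with unconstrained controls $v=(v_i,v_{ij})$ and solutions $\hat\varphi(t,\xi_0,v)$.

We need the following form of Krener's theorem. It is obtained by applying the construction in \cite{Kre}, cf.\ \cite[Chapter 4]{Son98}, after appending the equation $\dot t=1$.

\begin{itemize}
\item[(K)] Let a smooth control-affine system, whose control range has nonvoid interior, satisfy the strong accessibility rank condition at $x_0$. Then there are arbitrarily small $\tau>0$ and piecewise constant controls on $[0,\tau]$ for which the end point of the trajectory from $x_0$ has rank $d$ as a function of the switching times, with $\tau$ fixed.
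\end{itemize}

In particular, the set reachable at time $\tau$ has interior points. The linearization along such a trajectory is controllable, since the derivatives with respect to the switching times lie in its reachable subspace.

\begin{lemma}\label{coding}
Assume the rank condition at $0$, let $(\alpha,\beta)$ be separated, and let $\delta>0$. Then there are a ball $K=\mathbf B(\xi^*,\rho)$, a time $T>0$, and at most $e^{(H(\alpha,\beta)+\delta)T}$ piecewise constant controls on $[0,T]$ such that every $\xi_0\in K$ satisfies $\hat\varphi(T,\xi_0,v)\in\mathbf B(\xi^*,2\rho/3)$ for one of these controls $v$.
\end{lemma}

\begin{proof}
By (\ref{hat}), the Lie ideal generated by the control fields of (\ref{limsys}) contains $\hat X$ for every bracket $X$ of positive weight. The field $\hat Y_i-e_i$ has nonzero components only of weight greater than $\nu_i$. Hence the $\hat Y_i$ are independent at every point, and (\ref{limsys}) satisfies the rank condition everywhere.

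For a piecewise constant control $v$ on a compact interval, let $S(v)$ be the set of initial values for which the linearization along the trajectory is not controllable. This set is algebraic, because the controllability Gramian is a polynomial in the initial value. Prolonging $v$ cannot enlarge $S(v)$, and by (K) a suitable prolongation removes any given point. Since strictly decreasing chains of algebraic sets are finite, there is a control $v^*$ on some interval $[0,T_0]$ with $S(v^*)=\emptyset$.

Extend $v^*$ periodically. No $A_s+sI$ has imaginary eigenvalues, so solving block by block gives a $T_0$-periodic solution. Let $\xi^*$ be its initial value. Its monodromy matrix $\Phi$ is block triangular with diagonal blocks $e^{T_0(A_s+sI)}$. Hence the singular values $\sigma_i(n)$ of $\Phi^n$, suitably numbered, satisfy
\[
\frac1{nT_0}\log\sigma_i(n)\to\re\lambda_i+\nu_i .
\]
Choose $\eta_1,\dots,\eta_J\in\mathbf B(0,1)$ whose images form a maximal $\frac12$-separated subset of the ellipsoid $\Phi^n\mathbf B(0,1)$. Comparing volumes gives $J\le C_d\prod_i\max\{1,\sigma_i(n)\}$, where $C_d$ depends only on $d$. Fix $n$ so large that $J\le e^{(H(\alpha,\beta)+\delta)T}$ for $T:=nT_0$.

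There is a linear map $\eta\mapsto\tilde v_\eta$ into the piecewise constant controls supported in $[0,T_0]$ such that $\tilde v_\eta$ steers the linearization along the periodic solution from $\eta$ to $0$. Then
\[
\hat\varphi(T,\xi^*+\eta,v^*+\tilde v_{\eta'})=\xi^*+\Phi^n(\eta-\eta')+o(\|\eta\|+\|\eta'\|).
\]
For $\|\eta\|\le\rho$ there is $j$ with $\|\Phi^n(\eta-\rho\eta_j)\|\le\rho/2$. Thus for small $\rho$ the controls $v^*+\tilde v_{\rho\eta_j}$ have the required property.
\end{proof}

The next lemma, proved in the appendix, transfers such controls to the original system.

\begin{lemma}\label{realize}
Assume the rank condition at $0$ and $0<\beta\le\alpha$. Let $v$ be piecewise constant on $[0,T]$, let $K$ be compact, and let $\delta>0$. Then there are $C$ and $\tau_0$ with the following property. For every $\tau\ge\tau_0$ there is a control $u:[\tau,\tau+T]\to U$ with $\|u(t)\|\le Ce^{-\beta t}$ such that every corresponding solution of (\ref{sys}) with $\xi_0:=e^{\tau N}x(\tau)\in K$ satisfies
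\[
\|e^{tN}x(t)-\hat\varphi(t-\tau,\xi_0,v)\|\le\delta\qquad\text{for }t\in[\tau,\tau+T].
\]
\end{lemma}

\begin{theorem}\label{upper}
Let $\Gamma$ be compact and assume (A1)--(A4). Then $b_\beta(\varepsilon,\zeta,\Gamma)\le H(\alpha,\beta)$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Let $(\alpha',\beta'):=(\alpha+\kappa,\beta+\kappa)$. Take $\kappa>0$ so small that this pair is separated, $\alpha'\le\alpha_1$, and no eigenvalue of $A$ has real part in $[-\alpha',-\alpha)$. In this proof, $N$ and the coordinates belong to $(\alpha',\beta')$. Fix $\delta>0$.

\emph{Step 1. A scheme for large times.} Take $K=\mathbf B(\xi^*,\rho)$, $T$ and the $J\le e^{(H(\alpha',\beta')+\delta)T}$ controls from Lemma \ref{coding}. Apply Lemma \ref{realize} to each of them with error $\rho/12$, and put $\tau_l:=\tau_0+lT$ with $\tau_0$ large. For every $l\ge0$ we obtain $J$ controls on $[\tau_l,\tau_{l+1}]$. Each state in $e^{-\tau_lN}K$ is steered by one of them into $e^{-\tau_{l+1}N}\mathbf B(\xi^*,3\rho/4)$, and on the way
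\begin{equation}\label{tail}
\|x(t)\|\le C_1e^{-\alpha't},\qquad\|u(t)\|\le C_1e^{-\beta't},
\end{equation}
with $C_1$ independent of $l$. This can be repeated indefinitely. In particular, there is an $(\alpha',\beta')$-decaying pair $(\bar x,\bar u)$ with $e^{\tau_lN}\bar x(\tau_l)\in\mathbf B(\xi^*,3\rho/4)$ for all $l$.

\emph{Step 2. Joining the scheme.} Let $(x,u)$ be any pair on $[t_*,\infty)$ with $x(t)=O(e^{-\alpha't})$. We claim that for large $n$ there are pairs $(x^n,u^n)$ on $[t_*,\infty)$ with
\begin{gather}
\sup_{t\ge t_*}e^{\alpha t}\|x^n(t)-x(t)\|\to0\quad\text{for }n\to\infty,\label{close}\\
e^{\tau_lN}x^n(\tau_l)\in\operatorname{int}K\quad\text{for all sufficiently large }l\text{, depending on }n.\label{enter}
\end{gather}
Let $u^n$ equal $u$ before time $n$ and $\bar u$ afterwards, and let $F_k$ be its time-one maps. Put $p_k:=x(k)$ for $k<n$ and $p_k:=\bar x(k)$ for $k\ge n$. The points $p_k+z_k$ form an orbit if and only if
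\begin{equation}\label{orbit}
z_{k+1}=e^Az_k+G_k(z_k),\qquad G_k(z):=F_k(p_k+z)-p_{k+1}-e^Az .
\end{equation}
Here $G_k(0)=0$ for $k\ne n-1$, and $G_{n-1}(0)=x(n)-\bar x(n)=O(e^{-\alpha'n})$. Both $(x,u)$ and $(\bar x,\bar u)$ are $(\alpha',0)$-decaying. By Lemma \ref{timeone}, for every $\delta_1>0$ there are $r>0$ and $k_0$, independent of $n$, such that $G_k$ has Lipschitz constant $\delta_1$ on $\mathbf B(0,r)$ for $k\ge k_0$.

Fix $\sigma\in(\alpha,\alpha')$. On sequences $(z_k)_{k\ge k_0}$ use the norm $\sup_k\omega_k\|z_k\|$, where
\[
\omega_k:=\exp\big(\sigma k+(\alpha'-\sigma)\max\{0,k-n\}\big)\ge1 .
\]
Let $\pi^-$ and $\pi^+$ be the spectral projections of $A$ for real parts less than $-\alpha'$ and at least $-\alpha$, respectively. They are complementary by the choice of $\kappa$. Fixed points of
\[
(\mathcal Tz)_k:=\sum_{k_0\le j<k}e^{(k-1-j)A}\pi^-G_j(z_j)-\sum_{j\ge k}e^{(k-1-j)A}\pi^+G_j(z_j)
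\]
solve (\ref{orbit}). Since $e^\sigma\le\omega_{k+1}/\omega_k\le e^{\alpha'}$, the matrices in these sums, multiplied by $\omega_k/\omega_j$, decay geometrically in $|k-j|$, uniformly in $n$ and $k_0$. Hence for small $\delta_1$ the map $\mathcal T$ has Lipschitz constant $\frac12$ on the ball of radius $r$, and $\mathcal T0$ has norm $O(e^{(\sigma-\alpha')n})$. For large $n$ there is thus a fixed point $z$ of norm $O(e^{(\sigma-\alpha')n})$.

Let $x^n$ be the trajectory of $u^n$ with $x^n(k_0)=p_{k_0}+z_{k_0}$. Lipschitz dependence on the initial value over intervals of bounded length gives, with $C$ independent of $n$,
\begin{align*}
\|x^n(t)-x(t)\|&\le Ce^{(\sigma-\alpha')n}e^{-\sigma t}&&\text{for }t_*\le t\le n,\\
\|x^n(t)\|&\le Ce^{-\alpha't}&&\text{for }t\ge n .
\end{align*}
This implies (\ref{close}). The pair $(x^n,u^n)$ is $(\alpha',\beta')$-decaying and eventually uses the control $\bar u$. Proposition \ref{decay}(ii) yields $e^{tN}(x^n(t)-\bar x(t))\to0$, and (\ref{enter}) follows.

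\emph{Step 3. The initial phase.} Fix $x_0\in\Gamma$ and put $\gamma_0:=\gamma(\|x_0\|+\varepsilon/2)$. By (A3), $\|x_0\|\le\gamma(\|x_0\|)<\gamma_0$. For small $t_*>0$, all trajectories from $x_0$ therefore remain on $[0,t_*]$ in the neighborhood from (A3) and satisfy
\[
\|x(t)\|\le\gamma(\|x(t)\|)<\gamma_0e^{-\alpha t_*}.
\]
By (K) we can choose such a $t_*$ and an interior point $x_*$ of the set reachable from $x_0$ at time $t_*$. Assumption (A3) provides a pair on $[t_*,\infty)$ that starts in $x_*$ and satisfies
\[
x(t)=O(e^{-\alpha't}),\qquad\sup_{t\ge t_*}e^{\alpha t}\|x(t)\|<\gamma_0 .
\]
Apply Step 2 to it. For large $n$ the point $x^n(t_*)$ is reachable from $x_0$ at time $t_*$. We obtain a control whose trajectory from $x_0$ is bounded by $\gamma_0e^{-\alpha t}$ for all $t\geq 0$ and has property (\ref{enter}).

Fix an index $l$ as in (\ref{enter}), so large that $C_1e^{-\alpha't}\le\gamma(\varepsilon)e^{-\alpha t}$ for $t\ge\tau_l$. By continuity, the same control steers a neighborhood of $x_0$ into $e^{-\tau_lN}K$ at time $\tau_l$, with (\ref{goal}) valid on $[0,\tau_l]$ for all its points. From then on Step 1 applies, and (\ref{tail}) gives (\ref{goal}).

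\emph{Step 4. Counting.} Cover $\Gamma$ by finitely many, say $J_0$, of these neighborhoods. At time $0$ the coder names one that contains the initial state. Once the corresponding initial phase is over, it names one of $J$ controls at each time $\tau_l$, depending on the current state. The resulting controls form a stabilizing set $\mathcal R$; condition (ii) follows from (\ref{tail}) and compactness of $U$. Since $\#\mathcal R_\tau\le J_0J^{1+\tau/T}$,
\[
b_\beta(\varepsilon,\zeta,\Gamma)\le H(\alpha',\beta')+\delta .
\]
Let $\delta\to0$ and $\kappa\to0$, and use Lemma \ref{perturb}.
\end{proof}

The lower bound combines Proposition \ref{decay}(i) with volume growth.

\begin{theorem}\label{lower}
Let $\Gamma$ be compact with positive Lebesgue measure. Assume (A1), (A4) and the rank condition at $0$. Then $b_\beta(\varepsilon,\zeta,\Gamma)\ge H(\alpha,\beta)$ for every $\varepsilon>0$.
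\end{theorem}

\begin{proof}
Let $\mathcal R$ be stabilizing, and assign to every $x_0\in\Gamma$ a control in $\mathcal R$ satisfying (\ref{goal}). We only use that the resulting pairs are $(\alpha,\beta)$-decaying with a common constant. They are then also $(c\alpha,c\beta)$-decaying for $c<1$, so by Lemma \ref{perturb} we may assume that $(\alpha,\beta)$ is separated.

For $u\in\mathcal R_n$ let $\Gamma_u$ be the closure of the set of points whose assigned control has restriction $u$. These compact sets cover $\Gamma$. Fix $u$ with $\Gamma_u\ne\emptyset$. The trajectories from $\Gamma_u$ are $O(e^{-\alpha t})$ on $[0,n]$. By Proposition \ref{decay}(i) there is a cube $W$, independent of $u$ and $n$, with
\begin{equation}\label{box}
\varphi(n,\Gamma_u,u)\subset e^{-nN}W\qquad\text{for large }n .
\end{equation}

Let $I:=\{i:\re\lambda_i>-\alpha\}$, $\ell:=\sum_{i\in I}\re\lambda_i$ and $\nu:=\sum_{i\in I}\nu_i$. Then $H(\alpha,\beta)=\ell+\nu$, and we may assume $I\ne\emptyset$. Let $E^+$ be the spectral subspace for $I$, let $E^-$ be the complementary one, and denote the projections by $\pi^\pm$. Since $V_s$ is $A$-invariant, $\pi^+e_i\in V_{\nu_i}\cap E^+$. Take a basis of $E^+$ adapted to the flag $V_s\cap E^+$. In this basis, $\pi^+e^{-nN}W$ lies in a box with sides $O(e^{-\nu_in})$, $i\in I$. Hence
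\begin{equation}\label{vol}
\operatorname{vol}_{E^+}(\pi^+e^{-nN}W)=O(e^{-\nu n}).
\end{equation}

Choose an inner product for which $E^+\perp E^-$ and the least expansion of $e^A$ on $E^+$ exceeds its norm on $E^-$. Let $\delta'>0$. For small $\delta$, every matrix $M$ with $\|M-e^A\|\le\delta$ is invertible and maps the cone $\{z:\|\pi^-z\|\le\|\pi^+z\|\}$ into itself. If $E$ is a subspace of dimension $\dim E^+$ in this cone, then $\pi^+M(\pi^+|_E)^{-1}$ is $2\delta$-close to $e^A|_{E^+}$. For small $\delta$ its determinant is therefore at least $e^{\ell-\delta'}$.

Take $B$ and $k_0$ from Lemma \ref{timeone} for this $\delta$. Enlarge $k_0$, independently of $u$ and $n$, so that the trajectories from $\Gamma_u$ lie in $B$ on $[k_0,n]$. Let $\Pi$ be a translate of $E^+$, and consider
\[
\pi^+\circ F_{n-1}\circ\dots\circ F_{k_0}
\]
on the relatively open set of points in $\Pi$ whose orbits lie in $B$ at the times $k_0,\dots,n$. Since $B$ is convex, the difference of two such orbits is multiplied at each step by a matrix $M$ as above. It stays in the cone and does not vanish, so the map is injective. Its Jacobian is at least $e^{(n-k_0)(\ell-\delta')}$. With (\ref{box}) and (\ref{vol}) it follows that
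\[
\operatorname{vol}_\Pi\big(\Pi\cap\varphi(k_0,\Gamma_u,u)\big)=O(e^{-(\ell+\nu-\delta')n}).
\]

Now integrate over the translates $\Pi$ that meet $B$. By Liouville's formula, the Jacobian of $\varphi(k_0,\cdot,u)$ has a positive lower bound independent of $u$. Thus $\operatorname{vol}\Gamma_u\le Ce^{-(\ell+\nu-\delta')n}$ with $C$ independent of $u$ and $n$, and
\[
\#\mathcal R_n\ge C^{-1}\operatorname{vol}(\Gamma)\,e^{(H(\alpha,\beta)-\delta')n}.
\]
Since $\delta'>0$ is arbitrary, the assertion follows.
\end{proof}

\begin{remark}\label{exist}
Every system satisfying (A1), (A4) and the rank condition at $0$ has sets $\Gamma$ to which Theorem \ref{main} applies. Indeed, Step 1 of the proof of Theorem \ref{upper} does not use (A3). For large $l$, any closed ball in $e^{-\tau_lN}\operatorname{int}K$ that avoids the origin satisfies (A2) and, by (\ref{tail}), also (A3) with $\gamma(r)=Mr$ and $M$ large.

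If all states near $0$ can be steered to $0$ in times tending to zero with the state, then (A3) holds for small neighborhoods $\Gamma$ of $0$, for any given $\alpha_1$ and suitable $\gamma$.
\end{remark}

\section{Relations to stabilization entropy}\label{S5}

Let $r_{\mathrm s}(\tau)$ be the least number of controls needed to achieve (\ref{goal}) on $[0,\tau]$ for all $x_0\in\Gamma$. The $\varepsilon$-stabilization entropy of \cite{CH} for the target $\{0\}$ is
\[
h_{\mathrm s}(\varepsilon,\zeta,\Gamma):=\limsup_{\tau\to\infty}\frac1\tau\log r_{\mathrm s}(\tau).
\]
Clearly $h_{\mathrm s}\le b_0$. The following variant of \cite[Theorem 3.2]{CH} gives an upper bound that does not involve the weights. Write $\lambda_{\max}:=\max_i\re\lambda_i$.

\begin{proposition}\label{entropy}
Let $\Gamma$ be compact and assume (A1) and (A3). Then for every $\varepsilon>0$
\[
h_{\mathrm s}(\varepsilon,\zeta,\Gamma)\le d\max\{0,\lambda_{\max}+\alpha\}.
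\]
\end{proposition}

\begin{proof}
Let $\ell>\max\{\lambda_{\max},-\alpha\}$. The pairs given by (A3) for $x_0\in\Gamma$ are $(\alpha,0)$-decaying with a common constant. Lemma \ref{timeone} does not use the rank condition. It shows that, in a suitable norm, their maps $F_k$ with $k\ge k_0$ have Lipschitz constant $e^\ell$ on a ball $B$. Enlarge $k_0$ so that these trajectories lie in $\frac12B$ from time $k_0$ on. If $u$ is the control for $x_0$, then
\[
\|\varphi(t,x_0',u)-\varphi(t,x_0,u)\|\le Ce^{\ell t}\|x_0'-x_0\|,
\]
provided that the trajectory from $x_0'$ lies in $B$ at the integer times in $[k_0,t)$.

For $\|x_0'-x_0\|\le ce^{-(\ell+\alpha)\tau}$ the right hand side is at most $Cce^{-\alpha t}$ on $[0,\tau]$. If $c$ is small, independently of $x_0$ and $\tau$, the proviso holds by induction, and $\gamma(\|x_0\|)+Cc\le\gamma(\|x_0'\|+\varepsilon)$. Thus $u$ also serves $x_0'$ on $[0,\tau]$. Covering $\Gamma$ by balls of this radius gives $r_{\mathrm s}(\tau)=O(e^{d(\ell+\alpha)\tau})$.
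\end{proof}

For $\beta=0$ the weights are $\nu_i=w_i\alpha$ with integers $w_i\ge1$ that do not depend on $\alpha$. Put $Q:=w_1+\dots+w_d$. Then $Q=d$ if and only if the vectors $A^kf_i(0)$ and $A^kf_{ij}(0)$, $k\ge0$, span $\R^d$.

\begin{corollary}
Let $\Gamma$ be compact with positive measure, assume (A1)--(A3), and let $\varepsilon>0$.

(i) If $\alpha>-\min_i\re\lambda_i$, then
\[
b_0(\varepsilon,\zeta,\Gamma)=\operatorname{tr}A+Q\alpha,\qquad h_{\mathrm s}(\varepsilon,\zeta,\Gamma)\le d\lambda_{\max}+d\alpha .
\]
In particular, $h_{\mathrm s}<b_0$ if in addition $(Q-d)\alpha>d\lambda_{\max}-\operatorname{tr}A$.

(ii) If $w_i\alpha<|\re\lambda_i|$ whenever $\re\lambda_i<0$, then
\[
b_0(\varepsilon,\zeta,\Gamma)=\sum_{\re\lambda_i\ge0}(\re\lambda_i+w_i\alpha).
\]
\end{corollary}

\begin{proof}
In both cases (A4) holds. Apply Theorem \ref{main} and Proposition \ref{entropy}.
\end{proof}

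Assumption (A3) persists when $\alpha$ decreases. Under (A1)--(A3), part (ii) therefore shows that the bit rate tends to $\sum_i\max\{0,\re\lambda_i\}$ for $\alpha\to0$. This is the continuous time form of the value in \cite{NEMM}, here without controllability of the linearization.

\section{Applications}\label{S6}

We compute the bit rate for the higher dimensional example of \cite{CH} and for nonholonomic systems in chained form. A third example shows that (A4) is needed.

\subsection{A system with a fold control bifurcation}

The system in \cite[Subsection 5.4]{CH} has the form
\[
\dot x_1=\lambda x_1+a_1x_1^2+a_2x_1x_2+\sum_{j=2}^dc_jx_j^2,\qquad\dot x_2=x_3,\ \dots,\ \dot x_d=u,
\]
with $\lambda>0$ and $c_2\ne0$. We take $U=[-1,1]$. The brackets of weight $\alpha$ give $\partial_2,\dots,\partial_d$ modulo $\partial_1$ at every point, and $V_\alpha=\operatorname{span}\{e_2,\dots,e_d\}$. Let $j$ be the largest index with $c_j\ne0$. Then $\partial_j$ itself is a bracket of weight $\alpha$, and
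\[
[\partial_j,[\partial_j,f_0]]=2c_j\partial_1 .
\]
Thus the rank condition holds everywhere. The eigenvalue $0$ occurs $d-1$ times with weight $\alpha$, and $\lambda$ has weight $2\alpha$. For every compact $\Gamma$ of positive measure satisfying (A3),
\[
b_\beta(\varepsilon,\zeta,\Gamma)=\lambda+(d+1)\alpha .
\]
By Remark \ref{exist} such sets exist for every $\alpha$, with $\zeta(r,s)=Mre^{-\alpha s}$ and $M$ large. The stabilization entropy is strictly smaller as soon as $\alpha>(d-1)\lambda$.

\subsection{Systems in chained form}

Let $d\ge3$, $U=[-1,1]^2$, and
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_k=x_{k-1}u_1,\quad k=3,\dots,d .
\]
The system is driftless and bracket generating. By Remark \ref{exist}, the assumptions hold for a small ball $\Gamma$ around $0$ and suitable $\gamma$. Brackets in which $f_2$ occurs at least twice vanish. For $1\le k\le d-2$, the least weight with which $\operatorname{ad}_{f_1}^kf_2=(-1)^k\partial_{k+2}$ occurs is $k\alpha+\beta$. Since $A=0$,
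\[
b_\beta(\varepsilon,\zeta,\Gamma)=\Big(2+\frac{(d-1)(d-2)}2\Big)\alpha+(d-2)\beta,\qquad h_{\mathrm s}(\varepsilon,\zeta,\Gamma)\le d\alpha .
\]
Thus the bit rate is quadratic in $d$, while the entropy is at most linear. The nonholonomic integrator, $d=3$, needs the rate $3\alpha$ if the controls only have to be bounded. It needs $4\alpha$ if they have to decay as fast as the state.

\subsection{A planar example with a jump}\label{jump}

Let $\mu>0$, $U=[-1,1]$, and
\[
\dot x_1=-\mu x_1+x_2^3,\qquad\dot x_2=u .
\]
This system and its time reversal are small-time locally controllable, cf.\ Sussmann \cite{Sus}. Fix a small ball $\Gamma$ around $0$ and a function $\gamma$ with $\gamma(r)\ge2r+3r^3/(2\mu)$ such that (A3) holds with $\alpha_1=3\mu$. The pairs $(\lambda_i,\nu_i)$ are $(0,\alpha)$ and $(-\mu,3\alpha)$, so (A4) fails exactly for $\mu/3\le\alpha\le\mu$. We claim that
\[
b_0(\varepsilon,\zeta,\Gamma)=
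\begin{cases}
\alpha&\text{for }\mu/3\le\alpha\le\mu,\\
4\alpha-\mu&\text{for }\mu<\alpha\le2\mu .
\end{cases}
\]
The second line is Theorem \ref{main}. For the first, apply that theorem to $\dot x_2=u$ alone. Any bit rate above $\alpha$ achieves $|x_2(t)|\le re^{-\alpha t}$ with $r=\|x_0\|+\varepsilon$. Variation of constants then gives
\[
|x_1(t)|\le\Big(r+\frac{r^3}{2\alpha}\Big)e^{-\alpha t},
\]
so (\ref{goal}) holds. Conversely, one control on $[0,\tau]$ can only serve initial values of $x_2$ in an interval of length $O(e^{-\alpha\tau})$. This proves the claim.

Hence the formula of Theorem \ref{main} fails for $\mu/3<\alpha\le\mu$. The minimal bit rate is also discontinuous in $\alpha$: at $\alpha=\mu$ it jumps from $\mu$ to $3\mu$.

\section{Conclusions and open questions}\label{S7}

Under (A1)--(A4) and for initial sets of positive measure, the minimal bit rate for exponential stabilization is determined by the eigenvalues at the equilibrium and their bracket weights. As long as these assumptions hold, it is independent of $\Gamma$, $\gamma$, $\varepsilon$ and the size of the control range.

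We have no general formula for the rates $\alpha$ excluded by (A4). There a stable mode decays fast enough without control, but possibly more slowly than its weight indicates. Subsection \ref{jump} shows that such a mode need not be paid for. It may also multiply the control in the equation of another mode, and one may ask whether a suitable modification of the weights accounts for this.

Further open problems are the case where (A1) fails, which includes bilinear systems, and the exact value of the stabilization entropy for the systems considered here. For the latter, Proposition \ref{entropy} gives only an upper bound.

\section{Appendix}

Here we prove Lemma \ref{coord} and Lemma \ref{realize}.

\begin{proof}[Proof of Lemma \ref{coord}]
Write $Y^a:=Y_1^{a_1}\cdots Y_d^{a_d}$. In the coordinates (\ref{chart}), every smooth function $\phi$ satisfies $\partial^a\phi(0)=(Y^a\phi)(0)$.

\textbf{Claim.} If $Z_j\in\mathcal L_{s_j}$ for $j=1,\dots,k$, then the functional $\phi\mapsto(Z_1\cdots Z_k\phi)(0)$ is a linear combination of the functionals $\phi\mapsto\partial^a\phi(0)$ with $|a|_\nu\le s_1+\dots+s_k$.

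We use induction on $k$; the case $k=0$ is trivial. Exchanging two adjacent factors changes the product by a product of $k-1$ factors with the same total weight. By the induction hypothesis, we may therefore reorder factors freely. Each $Z_j$ is a linear combination of the $Y_i$ with $\nu_i\le s_j$ plus an element of $\mathcal L_{s_j}$ that vanishes at $0$. Expand the product accordingly. A term containing a field that vanishes at $0$ gives zero once this field is moved to the far left. The remaining terms can be reordered to the form $Y^a$ with $|a|_\nu\le\sum_js_j$. This proves the claim.

By the claim, $\partial^aX_i(0)=(Y^aXx_i)(0)$ is a linear combination of the derivatives $\partial^{a'}x_i(0)$ with $|a'|_\nu\le|a|_\nu+w(X)$. They all vanish if $|a|_\nu+w(X)<\nu_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{realize}]
By concatenation and continuous dependence on initial values in (\ref{limsys}), it suffices to treat constant $v$. Choose a smooth $1$-periodic curve $\chi$ in $\R^m$ with $\chi(0)=0$ such that
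\[
c_{ij}:=\tfrac12(\chi_i\chi_j'-\chi_j\chi_i')
\]
has mean value $v_{ij}$ for all $i<j$. For instance, add suitable circular motions with distinct integer frequencies in the coordinate planes and subtract the initial value. For $0<h\le1$ put
\[
\theta(t):=h^{-2}\int_\tau^te^{(\alpha-\beta)r}\,dr,\qquad q(t):=he^{-\alpha t}\chi(\theta(t)),
\]
and let $u:=u^0+\dot q$ with $u^0(t):=e^{-\alpha t}(v_1,\dots,v_m)$. Then
\[
\dot q=-\alpha q+h^{-1}e^{-\beta t}\chi'(\theta),\qquad q_i\dot q_j-q_j\dot q_i=2e^{-(\alpha+\beta)t}c_{ij}(\theta).
\]
In particular, $\|u(t)\|\le C_he^{-\beta t}$ with $C_h$ independent of $\tau$.

Let $y:=\Psi_q^{-1}(x)$ and $\eta:=e^{tN}y$, so that $\eta(\tau)=\xi_0$. Conjugation by $e^{tN}$ turns $\Psi_{sq(t)}$ into the time-one map of $sh\sum_i\chi_i(\theta(t))f_i^t$. For large $\tau$, this map is $O(h)$-close to the identity in $C^1$ on compact sets. Fix a compact neighborhood of $\hat\varphi([0,T],K,v)$. As long as $\eta$ remains in it, we have $e^{tN}x=\eta+O(h)$, and (\ref{goheq}) and (\ref{limit}) give
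\[
\dot\eta=N\eta+\hat f_0(\eta)+\sum_iv_i\hat f_i(\eta)+\sum_{i<j}c_{ij}(\theta(t))\hat f_{ij}(\eta)+O(h)+o(1).
\]
Here $o(1)$ refers to $\tau\to\infty$ and is uniform in $h$.

The function $c_{ij}-v_{ij}$ has a bounded primitive, and $\dot\theta\ge h^{-2}$ is nondecreasing. Integration by parts shows that
\[
\int_\tau^t\big(c_{ij}(\theta(r))-v_{ij}\big)\,dr=O(h^2).
\]
Since $\dot\eta$ is bounded, a second integration by parts gives the same bound on $[\tau,\tau+T]$ when the integrand is multiplied by $\hat f_{ij}(\eta(r))$. Gronwall's lemma now yields
\[
\|\eta(t)-\hat\varphi(t-\tau,\xi_0,v)\|=O(h)+o(1),
\]
uniformly for $\xi_0\in K$. Choose first $h$ small and then $\tau_0$ large. Then $\eta$ does not leave the chosen neighborhood on $[\tau,\tau+T]$, and the asserted estimate holds. Since $\beta>0$ and $0\in\operatorname{int}U$, the control takes values in $U$ if $\tau_0$ is large enough.
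\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} \textsc{R.~M. Bianchini and G.~Stefani}, \emph{Graded approximations and controllability along a trajectory}, SIAM J. Control Optim., 28 (1990), pp.~903--924.

\bibitem{Col} \textsc{F.~Colonius}, \emph{Minimal bit rates and entropy for exponential stabilization}, SIAM J. Control Optim., 50 (2012), pp.~2988--3010.

\bibitem{CH} \textsc{F.~Colonius and B.~Hamzi}, \emph{Entropy for practical stabilization}, arXiv:2009.08187.

\bibitem{Cor} \textsc{J.-M. Coron}, \emph{Global asymptotic stabilization for controllable systems without drift}, Math. Control Signals Systems, 5 (1992), pp.~295--312.

\bibitem{DSK} \textsc{A.~Da Silva and C.~Kawan}, \emph{Invariance entropy of hyperbolic control sets}, Discrete Contin. Dyn. Syst., 36 (2016), pp.~97--136.

\bibitem{DeP} \textsc{C.~De Persis}, \emph{Minimal data rate stabilization of nonlinear systems over networks with large delays}, arXiv:0706.2631.

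\bibitem{Goh} \textsc{B.~S. Goh}, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control, 4 (1966), pp.~716--731.

\bibitem{HK} \textsc{B.~Hamzi and A.~J. Krener}, \emph{Practical stabilization of systems with a fold control bifurcation}, in New Trends in Nonlinear Dynamics and Control, Lecture Notes in Control and Information Sciences 295, Springer, 2003, pp.~37--48.

\bibitem{Her} \textsc{H.~Hermes}, \emph{Nilpotent and high-order approximations of vector field systems}, SIAM Rev., 33 (1991), pp.~238--264.

\bibitem{Jean} \textsc{F.~Jean}, \emph{Control of nonholonomic systems and sub-Riemannian geometry}, arXiv:1209.4387.

\bibitem{Kaw13} \textsc{C.~Kawan}, \emph{Invariance Entropy for Deterministic Control Systems. An Introduction}, Lecture Notes in Mathematics 2089, Springer, 2013.

\bibitem{Kaw20} \textsc{C.~Kawan}, \emph{Control of chaos with minimal information transfer}, arXiv:2003.06935.

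\bibitem{Kre} \textsc{A.~J. Krener}, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control, 12 (1974), pp.~43--52.

\bibitem{KJ} \textsc{J.~Kurzweil and J.~Jarn\'{\i}k}, \emph{Limit processes in ordinary differential equations}, Z. Angew. Math. Phys., 38 (1987), pp.~241--256.

\bibitem{NE} \textsc{G.~N. Nair and R.~J. Evans}, \emph{Exponential stabilisability of finite-dimensional linear systems with limited data rates}, Automatica, 39 (2003), pp.~585--593.

\bibitem{NEMM} \textsc{G.~N. Nair, R.~J. Evans, I.~M.~Y. Mareels, and W.~Moran}, \emph{Topological feedback entropy and nonlinear stabilization}, IEEE Trans. Automat. Control, 49 (2004), pp.~1585--1597.

\bibitem{Son92} \textsc{E.~D. Sontag}, \emph{Universal nonsingular controls}, Systems Control Lett., 19 (1992), pp.~221--224.

\bibitem{Son98} \textsc{E.~D. Sontag}, \emph{Mathematical Control Theory}, 2nd ed., Springer, 1998.

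\bibitem{Sus} \textsc{H.~J. Sussmann}, \emph{A general theorem on local controllability}, SIAM J. Control Optim., 25 (1987), pp.~158--194.

\end{thebibliography}
\end{document}
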